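# The Limits of Scaling Subgradients in Supporting Hyperplane Methods for Generalized Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The supporting hyperplane and feasibility algorithms of Westerlund, Eronen and Mäkelä treat an f°-pseudoconvex function by linearizations that do not use the function value at the linearization point. Such a linearization remains valid when its subgradient is multiplied by a positive weight, but the iterates change. We determine how much can be gained if each weight is chosen freely, but only once, when its linearization is created. We consider continuous problems on a cube in $\mathbb R^n$, with no active bound on the auxiliary variable of the subproblems. We count the iterations needed to reach a level set that contains a cube of relative side $\varepsilon$.

For large $n$ and small $\varepsilon$, the best deterministic scaling rule needs $2^{\Theta(n)}\ln(1/\varepsilon)$ iterations, in the worst case over the problems and over the optimal solutions of the subproblems. For the feasibility algorithm, one fixed convex problem with constant $\varepsilon$ admits an exponentially long run however the weights are chosen, even with full knowledge of the problem. A deterministic method that may also select among the optimal solutions still needs $2^{\Omega(\sqrt n)}$ iterations at constant $\varepsilon$.

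**Keywords:** Generalized convexity; Supporting hyperplanes; Cutting planes; Scaling; Lower complexity bounds

## 1 Introduction

The cutting plane method [5] and the supporting hyperplane method [12] replace a nonlinear problem by a sequence of linear programming (LP) problems. Each subproblem is obtained from the previous one by adding a row. This structure carries over to mixed-integer problems, where it leads to the extended supporting hyperplane (ESH) algorithm [6].

If the objective function is only pseudoconvex, its tangent planes need not underestimate it. Building on [14], Westerlund, Eronen and Mäkelä [13] therefore minimize a variable $\mu$ subject to the linearizations
$$f_r+\xi_i^T(x-x^i)\le\mu, \tag{1}$$
where $f_r$ is the current upper bound and $\xi_i$ is a subgradient at $x^i$. Their feasibility algorithm uses the same rows without $f_r$. They prove convergence for f°-pseudoconvex functions, but give no rate.

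For this function class only the direction of $\xi_i$ is meaningful, since an increasing transformation of $f$ can change its length at will. Yet the length decides where the next iterate lies. A natural way to improve the algorithms is thus to replace $\xi_i$ by $w_i\xi_i$ with a well chosen weight $w_i>0$. Normalized subgradients are used in the central cutting plane method [3]. In [9] all rows are rescaled by the widths of the current polytope. In [10] the supporting hyperplane method is identified with the cutting plane method for a gauge function.

The closest earlier lower bound is the example of Nemirovski and Nesterov [8, Section 3.3.2]. There, Kelley's method needs $2^{\Omega(n)}\ln(1/\varepsilon)$ iterations when unfavourable points are picked from a large optimal face. That example concerns one fixed choice of coefficients, and a scaling rule can destroy the optimal face with a single small weight. Oracle lower bounds do not settle the question either, because the centre of gravity method needs only $O(n\ln(1/\varepsilon))$ subgradients [7].

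In this paper we consider all rules that fix each weight when its row is created. For continuous problems with no active bound on $\mu$, we prove the following.

- One rule needs at most $2^{O(n)}\ln(1/\varepsilon)$ iterations for $\varepsilon\le 1/2$ (Theorem 3.1).
- For large $n$ and small $\varepsilon$, every deterministic rule has a run with $2^{\Omega(n)}\ln(1/\varepsilon)$ iterations (Theorem 4.4).
- For the feasibility algorithm, a single convex problem admits a run of length $2^{\Omega(n)}$ for every way of choosing the weights (Theorem 4.2).
- The last two results use unfavourable optimal solutions. If a deterministic method selects the optimal solutions itself, it still needs $2^{\Omega(\sqrt n)}$ iterations (Theorem 5.2).

The lower bounds are asymptotic in $n$, and their constants are very small. They borrow the flat optimal face from [8] and the resisting oracle from [7]. The additional idea is to work with two groups of variables: a weight small enough to destroy the optimal face in one group opens a new face in the other.

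Sections 2 and 3 give the preliminaries and the upper bound. The lower bounds are proved in Sections 4 and 5. Section 6 shows by two examples what can happen without scaling.

## 2 Preliminaries

In this section we recall the function classes and collect three lemmas. The Clarke subdifferential [2] is denoted by $\partial f$.

DEFINITION 2.1. A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ is *f°-pseudoconvex* if $f(y)<f(x)$ implies $\xi^T(y-x)<0$ for all $\xi\in\partial f(x)$. It is *l-quasiconvex* if $f(y)<f(x)$ implies $\xi^T(y-x)\le0$ for all such $\xi$.

The first two lemmas are classical.

LEMMA 2.2. *For $m\ge1$ and $0<\eta<1$ there is a set of $M\ge\frac12e^{\eta^2m/2}$ vectors in $\{-1,1\}^m$, called codewords, such that $|\sigma^T\sigma'|\le\eta m$ for distinct codewords $\sigma,\sigma'$.*

*Proof.* Take a maximal set with this property. Every sign vector violates the inequality with some codeword. By Hoeffding's inequality [4], one codeword accounts for at most the fraction $2e^{-\eta^2m/2}$ of the sign vectors. □

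LEMMA 2.3 [11]. *Every convex body $K\subset\mathbb R^n$ contains a point $z$ such that $S=(K-z)\cap(z-K)$ satisfies $\operatorname{vol}S\ge2^{-n}\operatorname{vol}K$.*

*Proof.* By Fubini's theorem,
$$\int_K\operatorname{vol}(K\cap(2z-K))\,dz=\int_K\operatorname{vol}\big(\tfrac12(x+K)\big)\,dx=2^{-n}(\operatorname{vol}K)^2.\qquad\square$$

The next lemma turns a list of oracle answers into a function. Its convex part is a special case of Afriat's construction [1].

LEMMA 2.4. *Let $x^1,\dots,x^N$ and $\xi_1,\dots,\xi_N$ be vectors in $\mathbb R^n$, let $Q$ be compact, and put $s_i(x)=\xi_i^T(x^i-x)$. Suppose that each $s_i$ is positive on $Q$ and at all $x^j$ with $j>i$. Then there is an f°-pseudoconvex function $f$ such that $f\le0$ on $Q$ and*
$$f(x^k)=1+1/k,\qquad\partial f(x^k)=\{\xi_k\},\qquad k=1,\dots,N.$$

*Proof.* We define $h_i=b_i-\Lambda_is_i$ for $i=N,N-1,\dots,1$. Choose $b_i>0$ greater than $b_j$ and $h_j(x^i)$ for all $j>i$. Then choose $\Lambda_i>0$ so large that $h_i\le0$ on $Q$ and at all $x^j$ with $j>i$. The convex function $h=\max_ih_i$ is nonpositive on $Q$ and equals $h_k$ near $x^k$.

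Since $b_1>\dots>b_N>0$, there is $\psi\in C^1(\mathbb R)$ with $\psi'>0$, $\psi(0)=0$, $\psi(b_k)=1+1/k$ and $\psi'(b_k)=1/\Lambda_k$. Put $f=\psi\circ h$. The chain rule gives $\partial f(x)=\psi'(h(x))\,\partial h(x)$, so $f$ has the required values and subgradients. If $f(y)<f(x)$, then $\zeta^T(y-x)\le h(y)-h(x)<0$ for all $\zeta\in\partial h(x)$. Hence $f$ is f°-pseudoconvex. □

## 3 The algorithms with scaled linearizations

Let $L\subset\mathbb R^n$ be a compact polytope with nonempty interior. The task is to find a point of the *target set* $T=\{x\in L\mid f(x)\le0\}$. We study the following scheme.

**Algorithm S** (scaled linearizations). Take $x^1\in L$ and set $k=1$.

1. Evaluate $f(x^k)$. Obtain a linearization point $\bar x^k$ and a subgradient $\xi_k$ there. Define the *cut* $s_k(x)=\xi_k^T(\bar x^k-x)$.
2. Choose a weight $w_k>0$. It is never changed later.
3. Set $k=k+1$. Let $(x^k,\lambda_k)$ be an optimal solution of
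$$\max\ \lambda\quad\text{s.t.}\quad w_is_i(x)\ge\lambda\ \ (i<k),\qquad x\in L, \tag{LP$_k$}$$
and go to step 1.

With $w_k=1$ the scheme contains both algorithms of [13].

- In the *feasibility algorithm* [13, Algorithm 5.1], $f$ is the maximum of the constraint functions and $\lambda=-\mu$. We have $\bar x^k=x^k$, and $\xi_k$ is a subgradient of a most violated constraint.
- In the *ESH algorithm* [13, Algorithm 3.1], $f$ is the objective function minus a target value and $\lambda=f_r-\mu$. We apply it without integer variables, nonlinear constraints or an initial upper bound. If $x^k$ improves $f_r$, then $\bar x^k=x^k$. Otherwise $\bar x^k$ may come from a line search towards a point with a smaller value.

Throughout, the stopping tolerances are zero and the bounds on $\mu$ are assumed to be inactive for $k\ge2$. A *scaling rule* determines $x^1$ and computes each $w_k$ deterministically from the points, values and subgradients seen so far. Its computing time is not restricted.

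Suppose that the functions are l-quasiconvex. As long as no iterate lies in $T$, we have
$$s_k(x^k)\le0\qquad\text{and}\qquad s_k\ge0\ \text{ on }T. \tag{2}$$
The second inequality is Definition 2.1. The first is trivial unless a line search is made. In that case $s_k$ vanishes at $\bar x^k$ and is nonnegative at the inner end point of the search, so it is nonpositive at the outer end point $x^k$.

THEOREM 3.1. *There is a scaling rule with the following property. Let the functions be l-quasiconvex, let the subgradients used outside $T$ be nonzero, and let $\operatorname{vol}T\ge\varepsilon^n\operatorname{vol}L$ with $\varepsilon>0$. Then, whichever optimal solutions are used, at most*
$$1+10^n\big(1+8^n\,n\ln(1/\varepsilon)\big)$$
*iterates precede the first iterate in $T$.*

*Proof.* Put $w_1=1$ and divide the later iterations into epochs. When an epoch begins at iteration $k$, let $K=\{x\in L\mid s_i(x)\ge0,\ i<k\}$. By (2), $K\supset T$. Take $z$ and $S$ from Lemma 2.3. The point $z$ is interior to $K$, so $a=\min_{i<k}w_is_i(z)>0$.

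For a cut $i$ of this epoch put $H_i=\max_{y\in S}\xi_i^Ty$. If $s_i(z)>H_i/2$, set $w_i=a/s_i(z)$. Otherwise set $w_i=1$ and end the epoch.

The pair $(z,a)$ is feasible in every subproblem of the epoch. For iterations $i<j$ of the epoch we therefore have $s_i(x^j)\ge s_i(z)>H_i/2$. By (2), this gives $\xi_i^T(x^i-x^j)>H_i/2$. Hence the sets $x^i+\frac14S$ are disjoint. They lie in $z+\frac54(K-z)$, so the epoch has at most $10^n$ iterations.

Let $i$ be the cut that ends the epoch, and let $y^*\in S$ attain $H_i$. Then $s_i\le0$ on $z+\frac34y^*+\frac14S$. This subset of $K$ has volume at least $8^{-n}\operatorname{vol}K$. After $E$ completed epochs we thus have $\varepsilon^n\le(1-8^{-n})^E$, which gives $E\le8^nn\ln(1/\varepsilon)$. □

The rule uses neither $\varepsilon$ nor the target value. If $x^*$ is a minimizer, the set $x^*+\varepsilon(L-x^*)$ has volume $\varepsilon^n\operatorname{vol}L$, and $f-f(x^*)=O(\varepsilon)$ on it. Under the same assumptions, the upper bounds of the scaled ESH algorithm therefore converge linearly.

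## 4 The exponential lower bounds

In this section we show that the factor $2^{O(n)}$ cannot be avoided. We first describe a division of the run into phases, which is common to all our constructions. It is then applied to a fixed convex problem and to a resisting oracle.

From now on $L=[-1,1]^n$, $\bar x^k=x^k$, and
$$\delta=10^{-3},\qquad\eta=10^{-4},\qquad\omega=10^{-10}.$$
A cube of *radius* $\varepsilon$ is a translate of $[-\varepsilon,\varepsilon]^n$. By symmetry we may assume $x^1_n\ge0$. Put $c=-e_n/2$. Every cut that we construct will satisfy $s_i(c)\ge\delta/2$.

Among the first $n-1$ coordinates we fix two disjoint groups, called *halves*. The iterations are divided into phases $p=0,1,2,\dots$. In the phases $p\ge1$ the two halves are *active* in turn. A cut of phase $p$ has the form
$$\xi_i^Tx=v_i(x)-\tau_p(x),$$
where $v_i$ and $\tau_p$ are linear. The *tilt* $\tau_p$ depends only on the half active in phase $p+1$, and $|\tau_p|\le\delta/10$ on $L$. The tilts are zero until Section 5.

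Phase 0 consists of the first cut, for which $v_1(x)=x_n$. For $p\ge1$ the function $v_i$ depends only on the active half, so that
$$s_i(x)=s_i(c)-v_i(x)+\tau_p(x). \tag{3}$$

We call $w_is_i(c)$ the *height* of cut $i$. Let $a_p$ be the least height in the phases $0,\dots,p$. Each phase $p\ge1$ has two stages.

1. The first stage ends as soon as a cut receives a height of at most $a_{p-1}/16$.
2. The second stage, which may be empty, is allowed to end only when $\lambda_k$ is at most four times the least height so far. Iteration $k$ then belongs to the next phase.

At iteration $k$ put $d_i=\lambda_k/w_i$. A point $x\in L$ is optimal in (LP$_k$) exactly when $s_i(x)\ge d_i$ for all $i<k$. No point of $L$ satisfies all these inequalities strictly.

LEMMA 4.1. *At an iteration $k$ in the first stage of phase $p$, we have*

(i) *$d_i\le s_i(c)/4$ for the cuts of the phases $0,\dots,p-2$;*

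(ii) *$d_i<64\,s_i(c)$ for the earlier cuts of phase $p$.*

*Proof.* We claim that $\lambda_k\le4a_{p-1}$. For $p\ge2$ this holds because phase $p-1$ has ended and $(\lambda_k)$ is nonincreasing. For $p=1$ we have $s_1(c)\ge\frac12-\frac\delta{10}$, so $s_1\le s_1(c)+\frac12+\frac\delta{10}\le4s_1(c)$ on $L$.

A cut in (i) has height at least $a_{p-2}\ge16a_{p-1}\ge4\lambda_k$. A cut in (ii) has height greater than $a_{p-1}/16\ge\lambda_k/64$. □

In the rest of this section $n\ge5$ and $m=\lfloor(n-1)/4\rfloor\ge n/8$. Each half is a pair $(y,z)\in\mathbb R^m\times\mathbb R^m$, and we use the $M$ codewords of Lemma 2.2.

THEOREM 4.2. *For every $n\ge5$ there is a system of affine constraints whose solution set contains a cube of radius $10^{-4}$ in $L$, with the following property. However the weights are chosen in the scaled feasibility algorithm, the point $x^1$ and the optimal solutions can be selected so that at least $\frac13e^{\omega n}$ initial iterates are infeasible.*

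*Proof.* Let $q=\lfloor\sqrt M\rfloor\ge\frac13e^{\omega n}$. Choose $q$ distinct codewords $\sigma_j$, and choose $q^2$ distinct codewords $\sigma_{jl}$, where $1\le j,l\le q$. Define
$$V_{jl}(y,z)=\frac{\sigma_{jl}^Tz-(1-\delta)\,\sigma_j^Ty}{m}.$$
The system consists of $x_n\le0$ and, for both halves and all $j,l$, the constraints
$$V_{jl}-\frac\delta2\le0,\qquad\frac\delta4\Big(-V_{jl}-\frac\delta2\Big)\le0 .$$
The cube of radius $10^{-4}$ centred at $c$ is feasible. At the point $(y,z)=(\sigma_j,\sigma_{jl})$ we have
$$V_{jl}=\delta,\qquad|V_{jl'}+1-\delta|\le\eta\ \ (l'\ne l),\qquad|V_{j'l'}|\le2\eta\ \ (j'\ne j). \tag{4}$$
Thus $V_{jl}-\delta/2\le0$ is the unique most violated constraint of that half at this point.

A positive factor in a gradient can be absorbed into the weight. Hence every cut generated from a half may be written with $v_i=\pm V_{jl}$, and then $s_i(c)=v_i(x^i)>\delta/2$.

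Start from $x^1=e_n$, which produces the cut of phase 0. Afterwards keep $x_n=-1$, where $s_1$ is largest. The inactive half is kept at a *stored position* that satisfies its constraints and the inequalities $s_i\ge d_i$ of its cuts. In phase 1 this position is $0$. A stored position stays valid throughout a phase, since no cut is added in that half and $\lambda_k$ does not increase.

*First stage.* Pick an index $j$ that occurs in no earlier cut. In the $l$th iteration of the stage, put the active half at $(\sigma_j,\sigma_{jl})$. By (4) and Lemma 4.1, the cuts of earlier phases in this half satisfy
$$s_i\ge s_i(c)-2\eta\ge s_i(c)/2\ge d_i$$
there. The earlier cuts of the present stage have $s_i(c)=\delta$, so they satisfy $s_i\ge1-\eta>64\delta>d_i$. The point is therefore optimal. It produces the cut $v_k=V_{jl}$, with $s_k(c)=\delta$.

*Second stage.* Take an optimal solution with $x_n=-1$ and with the inactive half at its stored position. If its active half violates a constraint, use it as the iterate. The new cut then belongs to the active half.

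Otherwise $|V_{jl}|\le\delta/2$ in the active half for all $j,l$. The cut $i$ of least height belongs to the present phase, so $s_i\le2s_i(c)$ at this solution. Hence $\lambda_k$ is at most twice the least height. We store the active half, end the phase, and select $x^k$ as in the first stage of the next phase.

Unused indices $j$ and $l$ are available during the first $q$ iterations, and all the selected iterates are infeasible. □

The problem in Theorem 4.2 does not depend on the weights. They may therefore be random, or computed from a complete description of the problem.

To obtain the factor $\ln(1/\varepsilon)$ we use a resisting oracle. It reports the value $1+1/k$ at $x^k$ and constructs $\xi_k$ during the run. Suppose that the first $N$ cuts are positive on a cube $Q\subset L$. Then $\lambda_k>0$, and hence $s_i(x^j)>0$ for $i<j\le N$. Lemma 2.4 now gives an f°-pseudoconvex function that reproduces the run, with $Q\subset T$ and $f(x^k)>1$. The values $f(x^k)$ decrease strictly, so the ESH algorithm makes no line search. The run is thus a run of both scaled algorithms.

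Our resisting oracles handle every second stage as follows.

**Reflection.** Let $i$ be a cut of least height; it belongs to the present phase. If $\lambda_k\le4w_is_i(c)$, end the phase. Otherwise accept any optimal $x^k$ and answer with $v_k=-v_i$.

LEMMA 4.3. *If $s_i(c)\ge\delta$, then the reflected cut satisfies $s_k(c)\ge\delta$.*

*Proof.* We have $s_i(x^k)\ge\lambda_k/w_i>4s_i(c)$. By (3),
$$s_k(c)=-v_i(x^k)-\tau_p(x^k)=s_i(x^k)-s_i(c)-2\tau_p(x^k)>3\delta-\delta/5.\qquad\square$$

THEOREM 4.4. *Let $n\ge5$ and $0<\varepsilon\le10^{-8}$. For every scaling rule there are an f°-pseudoconvex function, whose target set contains a cube of radius $\varepsilon$, and a choice of optimal solutions, such that $f(x^k)>1$ for at least*
$$\tfrac1{60}\,e^{\omega n}\ln(1/\varepsilon)$$
*initial iterates. This holds for both scaled algorithms.*

*Proof.* List the codewords periodically as $\sigma_1,\sigma_2,\dots$, with period $M$. Put
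$$\rho_k=\eta^{k/M},\qquad u_k=\rho_k\sigma_k,\qquad\ell_k(y)=\frac{\sigma_k^Ty}{m\rho_k}.$$
Then $\ell_k(u_k)=1$ and
$$|\ell_i(u_k)|\le\eta\qquad\text{for }i<k. \tag{5}$$
Indeed, either the two codewords are distinct, or $k-i\ge M$ and $\rho_k\le\eta\rho_i$.

Let a phase begin at iteration $j$. At an iteration $k$ of its first stage, take any optimal solution and replace its active half by $(u_j,u_k)$. Use this point as $x^k$ and answer with
$$v_k=\ell_k(z)-(1-\delta)\,\ell_j(y).$$
Then $s_k(c)=\delta$. The second stage is handled by reflection, so $s_i(c)\ge\delta$ for all cuts.

We verify that $x^k$ is optimal. Only cuts of the active half are affected by the replacement. A cut of an earlier phase in this half involves only indices smaller than $j$. By (5) and Lemma 4.1, it satisfies $s_i(x^k)\ge s_i(c)-2\eta\ge d_i$. An earlier cut of the present phase satisfies
$$s_i(x^k)=1-\ell_i(u_k)\ge1-\eta>64\delta>d_i .$$

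Put $t=\ln\varepsilon/\ln\eta\ge2$ and $N=M(\lfloor t\rfloor-1)$. Then $\rho_N\ge\varepsilon/\eta$. On the cube of radius $\varepsilon$ centred at $c$ we have $|v_i|\le2\varepsilon/\rho_N\le2\eta<\delta$ for $2\le i\le N$. Hence the first $N$ cuts are positive on this cube, and Lemma 2.4 applies. Finally, $N\ge Mt/3\ge\frac1{60}e^{\omega n}\ln(1/\varepsilon)$. □

A cube of radius $\varepsilon$ has volume $\varepsilon^n\operatorname{vol}L$. Theorems 3.1 and 4.4 together therefore give the order $2^{\Theta(n)}\ln(1/\varepsilon)$ for the best scaling rule.

## 5 Arbitrary selection of the optimal solutions

In this section the method also selects the optimal solution of each subproblem, deterministically. The oracle must now steer the iterates through the cuts themselves. We describe the first stage, prove that it is well defined, and then sum up the result.

Fix an integer $D\ge2$, and put $N=2^D-2$ and $m=2\cdot10^8(D+1)$. Assume that $n>2(D+1)m$. Each half consists of blocks $y_0,\dots,y_D\in\mathbb R^m$. Lemma 2.2 gives at least $2^D$ codewords.

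A *form* on block $j$ is a function $\sigma^Ty_j/m$, where $\sigma$ is a codeword. Its absolute value is at most 1 on $L$. A form is *new* if its codeword has not yet been used on that block. We construct only $N$ iterations, and they need at most $N+1$ forms on each block. Define
$$g=(\delta/2)^D,\qquad\kappa=g/8,\qquad\gamma_p=\kappa^{2(N+1-p)}.$$

When phase $p\ge0$ begins, choose new forms on the blocks 0 and 1 of the half active in phase $p+1$. Let $\tau_p$ be $\gamma_p$ times their sum. Since $p\le N$, we have $|\tau_p|\le2\gamma_p\le\delta/10$.

The first stage of a phase $p\ge1$ starts with the two forms $\ell_0,\ell_1$ that occur in $\tau_{p-1}$. It executes Visit(1) below, and is interrupted as soon as the stage ends. The second stage is handled by reflection.

**Procedure Visit($j$).** If $j=D$, return. Otherwise perform the following *round* for $b=1$ and then for $b=2$.

1. Choose a new form $\ell_{j+1}$ on block $j+1$ of the active half.
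2. Answer the current iterate $x^k$ with $v_k=\ell_j-\delta\ell_{j+1}-\beta_k\ell_0$, where $\beta_k$ is determined by $s_k(c)=\delta$. Repeat with the following iterates until a cut with $\beta_k\le1-200b\delta$ has been made.
3. Execute Visit($j+1$).

We call $\ell_j$ the *main form* of the cuts made in step 2. By (3), such a cut is
$$s_k=\beta_k\ell_0-\ell_j+\big(\delta+\delta\ell_{j+1}+\tau_p\big), \tag{6}$$
and the term in parentheses has absolute value at most $3\delta$ on $L$.

LEMMA 5.1. *Suppose that step 2 of Visit($J$) is about to answer an optimal solution $x=x^k$ in phase $p$. Let $B$ be the minimum of 1 and the numbers $\beta_i$ of the earlier cuts with main form $\ell_J$. Then*
$$\ell_0(x)\ge1-10\delta\qquad\text{and}\qquad\ell_J(x)\ge B-80\delta. \tag{7}$$
*Moreover, $\beta_k$ is well defined and $B-100\delta\le\beta_k\le2$.*

*Proof.* We use induction on $k$. By the induction hypothesis and the stopping test in step 2, the number $B$ exceeds $1-200b\delta$ before each cut of a round $b$. Hence every earlier cut of a round $b$ satisfies
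$$1-200b\delta-100\delta\le\beta_i\le2. \tag{8}$$
In particular, $\beta_i\ge\frac12$. All earlier cuts satisfy $|v_i-v_i(c)|\le4$ on $L$. By Lemma 4.3 they also satisfy $s_i(c)\ge\delta$.

Let $j<J$, and let Visit($j$) be in round $b$. The last cut of its step 2 is positive at $x$, so (6) gives
$$\ell_j(x)\le1-200b\delta+3\delta. \tag{9}$$

Suppose that (7) fails. We define increments $g_1,\dots,g_J$ in two cases.

- *Case (a):* $\ell_0(x)<1-10\delta$. Put $g_j=0$.
- *Case (b):* $\ell_J(x)<B-80\delta$. Put $g_j=\delta(\delta/2)^{J-j}$, so that $g\le g_j\le\delta$.

Let $\theta=\kappa\gamma_{p-1}$ and $\tilde x=c+(1-\theta)(x-c)$. Let $\sigma_j$ be the codeword of $\ell_j$. Define $\hat x$ to agree with $\tilde x$ outside the active half, and in the active half put
$$\hat y_0=\sigma_0,\qquad\hat y_j=(\ell_j(x)+g_j)\,\sigma_j\ \ (1\le j\le J),\qquad\hat y_j=0\ \ (j>J).$$
By (9) and the definition of the cases, $\hat x\in L$. Every form of the active half other than $\ell_0,\dots,\ell_J$ has absolute value at most $\eta$ at $\hat x$. We show that $s_i(\hat x)>d_i$ for all $i<k$, which is impossible.

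*Cuts of phase $p$ whose main form is not among $\ell_1,\dots,\ell_J$.* By (6) and Lemma 4.1,
$$s_i(\hat x)\ge\tfrac12-\eta-3\delta>64\delta>d_i .$$

*Cuts of phase $p$ with main form $\ell_j$, $j\le J$.* The tilt $\tau_p$ changes by at most $\theta<g$ from $x$ to $\hat x$. In case (a), formula (6) gives $s_i(\hat x)-s_i(x)\ge5\delta-2\delta-\theta>0$. In case (b) there are three possibilities.

- If $j=J$, then $s_i(\hat x)\ge B-\ell_J(x)-4\delta>64\delta$.
- If $j<J$ and the cut belongs to the current round of Visit($j$), then
$$s_i(\hat x)-s_i(x)\ge\delta g_{j+1}-g_j-\theta=g_j-\theta>0 .$$
- Otherwise the cut belongs to round 1, while Visit($j$) is in round 2. Then (8) and (9) give
$$s_i(\hat x)\ge(1-300\delta)-(1-396\delta)-3\delta>64\delta .$$

*Cuts of phase $p-1$.* In both cases $\ell_0+\ell_1$ increases by at least $g$ from $x$ to $\hat x$. The function $v_i$ changes by at most $4\theta$. Hence $s_i(\hat x)-s_i(x)\ge\gamma_{p-1}g-4\theta>0$.

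*Cuts of the phases up to $p-2$ for which $v_i$ depends on the active half.* Here $|v_i(\hat x)|\le4\eta$. By (3) and Lemma 4.1,
$$s_i(\hat x)\ge s_i(c)-4\eta-\delta/10\ge s_i(c)/2>d_i .$$

*The other cuts of the phases up to $p-2$.* Here $v_i(\hat x)=v_i(\tilde x)$, and the values of the tilt at these two points differ by at most $4\gamma_{p-2}=4\kappa\theta$. Since $s_i(c)-d_i\ge\frac34\delta>4\kappa$, we obtain
$$s_i(\hat x)\ge(1-\theta)d_i+\theta s_i(c)-4\kappa\theta>d_i .$$

This proves (7). Finally, $s_k(x)=0$ and (6) determine $\beta_k$ and give $|\beta_k\ell_0(x)-\ell_J(x)|\le3\delta$. Together with (7) and $B\ge\frac12$, this yields $B-83\delta\le\beta_k\le2$. □

THEOREM 5.2. *Let $D\ge2$ and $n>4\cdot10^8(D+1)^2$. Consider any scaling rule together with any deterministic selection of optimal solutions. There is an f°-pseudoconvex function, whose target set contains a cube of radius $10^{-4}$, such that $f(x^k)>1$ for all $k\le2^D-2$. This holds for both scaled algorithms.*

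*Proof.* Each round makes at least one cut, so Visit(1) cannot return before it has made $2+4+\dots+2^{D-1}=N$ cuts. By Lemma 5.1, the oracle can therefore answer the first $N$ iterates. All its cuts satisfy $s_i(c)\ge\delta$ and $\|\xi_i\|_1\le4$. They are thus positive on the cube of radius $10^{-4}$ centred at $c$, and Lemma 2.4 applies. □

## 6 Examples

The following two examples show that the gain in Theorem 3.1 is substantial already for $n=1$. In both, $w_k=1$ and $x^1$ is the left end point of $L$.

EXAMPLE 6.1. Apply the feasibility algorithm to $x^2-\varepsilon^2\le0$. Suppose that the innermost iterates on the two sides are $-a<0<b$. The next iterate solves $-2a(x+a)=2b(x-b)$, so it equals $b-a$. The algorithm is thus Euclid's algorithm by repeated subtraction. On $L=[-2\varepsilon,1]$ it needs about $1/(2\varepsilon)$ iterations, whereas the rule of Theorem 3.1 needs $O(\ln(1/\varepsilon))$.

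EXAMPLE 6.2. Let $L=[-2,\frac32]$ and $x^k=(-1)^k(1+1/k)$. Put $\nu_1=1$ and
$$\nu_k=\nu_{k-1}\frac{|x^{k+1}-x^{k-1}|}{|x^{k+1}-x^k|}\le\frac{\nu_{k-1}}3,\qquad k\ge2 .$$
Since $\nu_k\to0$, there is a continuous function $\varphi$ on $[0,\infty)$ that vanishes at 0 and 1, is positive elsewhere, and satisfies $\varphi(1+1/k)=\nu_k$. The function $f(x)=\int_0^{|x|}\varphi$ is continuously differentiable and quasiconvex.

The ESH algorithm generates exactly the points $x^k$. Indeed, the values $f(x^k)$ decrease, so no line search is made, and $x^2$ is the right end point of $L$. For $k\ge2$ the cuts $k-1$ and $k$ have slopes of opposite signs and are equal at $x^{k+1}$. Every older cut is larger there, since it is steeper and farther away than the latest cut on its side.

All gradients used are nonzero, but the upper bounds converge to $f(1)>f(0)$. The remark at the end of [13, Section 4], that nonzero subgradients at the linearization points suffice for an l-quasiconvex objective, therefore needs a further assumption. With the rule of Theorem 3.1 that condition does suffice in our setting.

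## 7 Conclusions

We determined how far the linearizations (1) can be improved by weights that are fixed at their creation. For continuous problems a suitable rule gives linear convergence in every fixed dimension. Its worst-case count $2^{O(n)}\ln(1/\varepsilon)$ is optimal up to the constant in the exponent. Selecting the optimal solutions deterministically as well does not give a polynomial method. Since continuous problems are special cases of mixed-integer ones, the lower bounds also apply to the problem class of [13].

When the method selects the optimal solutions, a gap remains between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. The lower bounds do not cover methods that revise old weights, use an active bound on $\mu$, or evaluate subgradients at further points. For instance, once the subgradients positively span $\mathbb R^n$, resetting all weights to $w_i=1/s_i(z)$ makes any interior point $z$ of the current polytope the unique solution of (LP$_k$). From then on the centre of gravity method can be imitated.

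## References

[1] Afriat, S. N.: The construction of utility functions from expenditure data. International Economic Review 8, 67–77 (1967)

[2] Clarke, F. H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

[3] Elzinga, J., and Moore, T. G.: A central cutting plane algorithm for the convex programming problem. Mathematical Programming 8, 134–145 (1975)

[4] Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30 (1963)

[5] Kelley, J. E.: The cutting-plane method for solving convex programs. Journal of SIAM 8, 703–712 (1960)

[6] Kronqvist, J., Lundell, A., and Westerlund, T.: The extended supporting hyperplane algorithm for convex mixed-integer nonlinear programming. Journal of Global Optimization 64, 249–272 (2016)

[7] Nemirovsky, A. S., and Yudin, D. B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

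[8] Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)

[9] Oertel, T., Wagner, C., and Weismantel, R.: Integer convex minimization by mixed integer linear optimization. Operations Research Letters 42, 424–428 (2014)

[10] Serrano, F., Schwarz, R., and Gleixner, A.: On the relation between the extended supporting hyperplane algorithm and Kelley's cutting plane algorithm. arXiv:1905.08157 (2019)

[11] Stein, S.: The symmetry function in a convex body. Pacific Journal of Mathematics 6, 145–148 (1956)

[12] Veinott Jr, A. F.: The supporting hyperplane method for unimodal programming. Operations Research 15, 147–152 (1967)

[13] Westerlund, T., Eronen, V.-P., and Mäkelä, M. M.: Using supporting hyperplane techniques in solving generalized convex MINLP problems. TUCS Technical Report 1186, Turku Centre for Computer Science (2017)

[14] Westerlund, T., and Pörn, R.: Solving pseudo-convex mixed integer optimization problems by cutting plane techniques. Optimization and Engineering 3, 253–280 (2002)
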